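# Learnability in Optimality Theory without Total Ranking

Claude

*Autonomous unpublished manuscript*

Tesar and Smolensky (1998) proved that Constraint Demotion learns a total ranking of $N$ constraints from quadratically many informative examples. They left open whether the approach extends to arbitrary stratified hierarchies, in which equally ranked constraints pool their marks. This article gives such an extension. From correct, fully structured positive examples, a deterministic learner identifies the language of any stratified hierarchy after $O(N^3)$ errors, however large the violation counts. The bound falls to $O(N^2\log N)$ for polynomially bounded counts, and to $N(N-1)/2$ for total rankings. The learner's hypotheses are rankings of weighted sums of constraints; apart from calls to a parser for these, it runs in polynomial time. A deterministic learner confined to stratified hypotheses needs exponentially many errors. Under a hardness assumption for sparse subset sum, no polynomial-time learner can lower the exponent 3.

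*Keywords:* Optimality Theory, learning, ties, free variation, error bounds, lattice reduction

Must constraints be totally ranked for a grammar to be efficiently learnable? The data complexity theorem of Tesar and Smolensky 1998 (henceforth, T&S) assumes that they are. Two equally ranked constraints suffice to make its algorithm cycle forever. T&S (sec. 4.1) ask whether the method can be extended to every stratified hierarchy, perhaps by showing the learner all the optimal outputs for an input at once. They also suggest that the difficulty of this problem might explain why adult grammars are totally ranked.

This article shows that total ranking is not needed for a polynomial error bound, even when outputs are observed one at a time. The learner keeps the logic of Constraint Demotion (CD), but it may demote any direction in the space of violation profiles, where CD demotes only single constraints. As in the original theorem, the worst-case bound depends on the number of constraints alone.

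Section 1 states the problem. Section 2 introduces Subspace Demotion, and section 3 gives the learning algorithm and the main theorem. Section 4 discusses lower bounds and earlier work, and section 5 concludes. The proofs are in the appendix.

## 1 Learnability and Stratified Hierarchies

### 1.1 Hierarchies with Ties

In Optimality Theory (Prince and Smolensky 1993), each input has a nonempty, possibly infinite set of candidate structural descriptions. The constraints $C_1,\dots,C_N$, where $N\ge2$, assign each candidate $p$ a vector $v(p)$ of violation counts, its *profile*. A stratified hierarchy partitions the constraints into ordered strata. Marks are added within a stratum, and the highest stratum on which two candidates have different totals decides between them. This is a special case of the following notion.

(1) *Weighted hierarchy*

A weighted hierarchy is a list $U=(u_1,\dots,u_m)$ of nonnegative integer vectors, its *rows*, such that every constraint has positive weight in some row. For $z\in\mathbb Z^N$, let $\operatorname{sgn}_U(z)$ be the sign of the first nonzero number among $u_1\cdot z,\dots,u_m\cdot z$, or 0 if there is none. A candidate $p$ is *optimal* if $\operatorname{sgn}_U(v(q)-v(p))\ge0$ for every competitor $q$.

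The rows of a stratified hierarchy are the indicator vectors of its strata. The rows of a total ranking are the unit vectors $e_i$. A single row is a Harmonic Grammar with integer weights.

Every input has an optimal candidate, since the lexicographic order on $\mathbb N^m$ is a well-order. Deleting a row that lies in the span of earlier rows does not change $\operatorname{sgn}_U$. After such deletions, and padding with zero rows, we may assume that the target has exactly $N$ rows. The candidates optimal under the target are *grammatical*, and they make up its *language*.

### 1.2 The Learning Problem

(2) *Error-driven learning from positive data*

The learner holds a weighted hierarchy $G$. It receives one grammatical description $p$, which contains its input. A parser returns some $G$-optimal candidate $q$ for that input. Put $z=v(q)-v(p)$. An *error* occurs if $\operatorname{sgn}_G(z)<0$, that is, if $p$ is not optimal under $G$.

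The data may come in any order. The learner knows that $\operatorname{sgn}_U(z)\ge0$ for the target $U$, but it is never told whether $q$ is also grammatical. Throughout, $M\ge1$ bounds the absolute values of the entries of $z$ over all errors. The learner need not know $M$.

The result to be extended is the following (T&S: (65); the bound doubles for an arbitrary initial hierarchy).

(3) *Theorem (Tesar and Smolensky)*

Suppose the language is generated by a total ranking, and CD starts with all constraints in one stratum. Then at most $N(N-1)/2$ loser/winner pairs cause a demotion.

Boersma (2009) showed that a learner which parses by pooling the marks of its current strata can stop short of a correct total ranking. He repaired this by parsing with a totally ranked refinement. That repair is adopted below.

## 2 Subspace Demotion

### 2.1 The Basic Idea

Consider CD with a totally ranked target. Let $V_j$ be the span of the unit vectors of the constraints now in the top $j$ strata. Because CD never demotes a constraint too far, $V_j$ always contains the target row $u_j$.

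Suppose an error vector $z$ is orthogonal to $V_1,\dots,V_{j-1}$. Then the first $j-1$ target rows are certainly indifferent to $z$, so $u_j\cdot z\ge0$. This inference does not require the $V_j$ to be spanned by unit vectors. Nor does it require the observed candidate to win strictly.

(4) *Subspace Demotion*

Maintain subspaces $V_1,\dots,V_N$ with $u_j\in V_j$. Charge each error $z$ to the first $j$ with $z\notin V_j^\perp$, and record that $u_j\cdot z\ge0$. When the record is found to confine $u_j$ to a smaller subspace, shrink $V_j$. Comparisons orthogonal to the new $V_j$ then pass to lower levels.

A comparison that passes all $N$ levels is known to be a tie. The learner posits no other ties, and this is what prevents overgeneration.

### 2.2 Layers

The record at each level has the following form. Here $R\ge1$ is a known integer bound on the target weights, so $R=1$ for stratified targets.

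(5) *Layer*

A layer consists of a rational subspace $V\subseteq\mathbb R^N$ and a finite set $Z\subset\mathbb Z^N$. Initially $V=\mathbb R^N$ and $Z=\{e_1,\dots,e_N\}$. Its polytope is
$$P=\{x\in V:\ z\cdot x\ge0\text{ for all }z\in Z,\ \ x_i\le R\text{ for all }i\}.$$

A layer judges comparisons by the center $c$ of a large ellipsoid inside $P$. It breaks ties with further points of $P$ that span $V$. Each error charged to the layer therefore removes a substantial part of $P$.

By itself this could continue forever, with $P$ growing ever thinner. But the target row is an integer point. Once $P$ is thin enough, all its integer points lie in a smaller subspace, which linear programming or lattice basis reduction can find. Carrying out these reductions will be called *settling* the layer; the procedure is given in (18).

### 2.3 An Example

Take the case on which CD cycles. Two constraints share a stratum, and candidates $p$ and $p'$ with profiles $(1,0)$ and $(0,1)$ are both grammatical. There are two layers, each starting with $P=[0,1]^2$.

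Say the learner initially prefers $p$. On observing $p'$, it records $x_1\ge x_2$ in the first layer and comes to prefer $p'$. On observing $p$, it records $x_2\ge x_1$. Now $V_1$ shrinks to the diagonal, and the comparison passes to the second layer. Two more errors shrink $V_2$ in the same way. After four errors the two candidates tie, and they remain tied.

### 2.4 Why Not Stratified Hypotheses?

T&S learn total rankings by searching the larger space of stratified hierarchies. When stratified hierarchies become the targets, the search space has to grow again.

(6) *Theorem: Stratified hypotheses are insufficient*

Every deterministic learner whose hypotheses are stratified hierarchies can be made to commit $2^{N-1}-1$ errors on a target with at most two strata, with $M\le2N$. This holds regardless of its time and memory.

## 3 Error-Driven Subspace Demotion

### 3.1 The Algorithm

The learner first tries CD, and turns to the layers once it is clear that no total ranking will do.

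(7) *Error-Driven Subspace Demotion (EDSD)*

*First phase.* Run CD from a single stratum, applying it at each error. As hypothesis, use the current hierarchy with each stratum ordered by constraint index. End this phase at error number $N(N-1)/2+1$.

*Second phase.* Create and settle $N$ layers. The hypothesis lists the rows contributed by layers $1,\dots,N$ in order, as specified in (22). At an error $z$:

- find the first layer $j$ with $z\notin V_j^\perp$;
- add $z$ to $Z_j$;
- settle layer $j$.

### 3.2 Correctness and Data Complexity

(8) *Theorem: Learnability of stratified hierarchies*

Let the target be any stratified hierarchy on $N$ constraints, and run EDSD with $R=1$ on any sequence of grammatical descriptions.

a. The number of errors is $O\big(N^2\min\{N,\log(NM)\}\big)$. In particular it is $O(N^3)$, whatever the violation counts.

b. If the language is generated by a total ranking, there are at most $N(N-1)/2$ errors.

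c. If every grammatical description is presented infinitely often, the final hypothesis generates exactly the target language.

d. Apart from parsing, each error is processed in deterministic time polynomial in $N$ and $\log M$.

The proof uses only the fact that the target rows are bounded nonnegative integer vectors. It therefore covers Harmonic Grammars, and mixtures of ranking and weighting, as well.

(9) *Theorem: Learnability of weighted hierarchies*

If the target is a weighted hierarchy with weights at most a known $R$, then EDSD makes
$$O\big(N^2(\log(NR)+\min\{N,\log M\})\big)$$
errors. Statements (8b–d) continue to hold, with time polynomial also in $\log R$.

## 4 Issues for the Subspace Demotion Approach

### 4.1 How Much Do Ties Cost?

Some lower bounds apply to learners with hypotheses of any form. For such a learner we count *wrong guesses*: it sees the candidates for an input, guesses an output, and is then shown a grammatical one. By (23), each wrong guess by EDSD is an error in the sense of (2).

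(10) *Theorem: Unconditional lower bounds*

a. Every deterministic learner whose hypotheses are weighted hierarchies can be made to commit $N(N-1)/2$ errors on a totally ranked target, with $M\le N$.

b. Every deterministic learner can be made to guess wrongly $\lfloor N/2\rfloor^2\lfloor\log_2(R+1)\rfloor$ times on a weighted hierarchy with weights at most $R$, using violation counts at most $2R$.

Thus, among deterministic learners of the kind in (2), the bound (8b) is exact, and (8a) is within a factor $O(\log N)$ of optimal when $N\le M\le N^{O(1)}$. The bound (9) is optimal up to a constant factor when $R\ge N$ and $2R\le M\le R^{O(1)}$.

For unrestricted counts, pooled marks can encode subset sums. Fix a rational $\varepsilon\in(0,1/2)$.

(11) *Sparse subset sum assumption*

Let $k=\lceil n^\varepsilon\rceil$ and $B=\lfloor n^{2-\varepsilon}\rfloor$. Choose $a_1,\dots,a_n$ independently and uniformly from $\{0,\dots,2^B-1\}$, and choose a uniform $k$-element set $S\subseteq\{1,\dots,n\}$. No probabilistic polynomial-time algorithm distinguishes $(a,\ \sum_{i\in S}a_i\bmod 2^B)$ from $(a,t)$, where $t$ is an independent uniform $B$-bit number, with advantage at least $1/2$ for all large $n$.

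This is a sparse, low-density version of the subset sum pseudorandomness studied by Impagliazzo and Naor (1996). The lattice attack of Lagarias and Odlyzko (1985) is known to succeed when $B$ is of order $n^2$. Assumption (11) is not derived here from any more standard assumption, and it is used only in (12).

(12) *Theorem: Conditional optimality of the exponent*

Assume (11). No learner, even a randomized one, that runs in time polynomial in $N$ and the binary length of its data makes $o(N^{3-2\varepsilon})$ expected wrong guesses on all stratified targets and data sequences.

If (11) holds for every $\varepsilon$, the optimal exponent for efficient learners is therefore 3, whereas it is at most 2 for total rankings. In this sense T&S were right to expect ties to be harder. By (8a), a polynomial gap above $N^2$ requires very large violation counts.

### 4.2 Relation to Earlier Work

Later analyses of ranking algorithms retain totally ranked targets. Magri (2012) proves convergence for a range of error-driven rules. Riggle (2008) obtains fewer than $N\log_2N$ errors by voting over all consistent rankings, without a polynomial time bound. Stratified hierarchies also arise in preference inference, where deciding whether one fits given comparisons is NP-complete (see George, Wilson, and O'Sullivan 2016). EDSD avoids that problem because its hypotheses need not be stratified.

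A second approach replaces the hierarchy by a single weighted sum. Perceptron-style guarantees then depend on a margin (Boersma and Pater 2016), as do the recent mistake bounds of Kitaoka (2026) for inverse optimization. If $M$ is known, powers of $NM+1$ can serve as weights, and cutting-plane learners (Maass and Turán 1994) give bounds polynomial in $N$ and $\log M$. The count-dependent half of (8a) is close to what that method yields. Rounding the data by the method of Frank and Tardos (1987) can reduce $\log M$ to $O(N^3)$, but this leads to a bound of order $N^5$.

The treatment of a single layer builds on known optimization methods. Alternating cuts with lattice-based reductions of dimension goes back to Grötschel, Lovász, and Schrijver (1988). The closest work is Jiang 2021, which finds an integral minimizer of a convex function in a box of radius $R$ with $O(N(N+\log R))$ separation queries. Lemma (21) adapts his idea of a potential combining volume with a lattice determinant. Lemma (16) is a version of the inscribed ellipsoid inequality of Tarasov, Khachiyan, and Erlikh (1988). The adversary for (6) follows a pattern in Angluin 1988. What is added here is the arrangement of such layers according to (4), the resulting exact identification from positive data, and the lower bounds.

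### 4.3 Limits of the Results

The error count for totally ranked targets is matched here, not reduced. The improvement lies in removing the assumption of total ranking. Like CD, the learner needs full and correct structural descriptions. Unlike CD, it stores its error vectors, and its parser must handle rankings of nonnegative weighted sums of constraints. Such parsing is immediate when the candidates are listed explicitly. No claim of psychological realism is made for settling.

## 5 Summary and Conclusions

CD succeeds because it passes a comparison downward only when the higher levels are certain to be indifferent to it. Stated for subspaces, this principle applies to every stratified hierarchy. It yields exact learning from positive data with at most cubically many errors, and nearly quadratically many when violation counts are polynomially bounded. Polynomial learnability alone therefore does not single out the totally ranked grammars.

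## Appendix: Correctness and Data Complexity

Section A.1 establishes three geometric facts. Section A.2 defines settling, and section A.3 bounds the errors charged to one layer. Section A.4 proves (8) and (9). Section A.5 proves the lower bounds.

### A.1 Inscribed Ellipsoids

In this section, $V$ is a Euclidean space of dimension $d\le N$, with length $|\cdot|$ and unit ball $\mathbb B$. The lemmas assume $d\ge1$.

(13) **Def.** The *size* of an ellipsoid is the product of its semiaxes; a point has size 1. For a convex body $K\subset V$, let $\mu(K)$ be the largest size of a $d$-dimensional ellipsoid in $K$. A $d$-dimensional ellipsoid $E\subseteq K$ is *large* if $\mu(K)\le1.01\operatorname{size}(E)$. If $E$ has center $c$, then $\|\cdot\|$ denotes the norm on $V$ with unit ball $E-c$.

Ratios of sizes of $d$-dimensional ellipsoids are unchanged by invertible affine maps.

(14) **Lemma** Let $V'\subseteq V$ have codimension $r$. Suppose $K$ contains an ellipsoid $F$ whose affine hull is a translate of $V'$, and also translates of the segments $[0,f_1],\dots,[0,f_r]$. Let $D$ be the $r$-dimensional volume of the parallelepiped spanned by the components of the $f_i$ orthogonal to $V'$, with $D=1$ if $r=0$. Then
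$$\mu(K)\ge \operatorname{size}(F)\,D\,(8N)^{-r}.$$

*Proof* Put $\lambda=1/(2d)$. Write $F$ as a translate of the image of a unit ball under a linear map $A$. By convexity, $K$ contains a translate of $(1-r\lambda)F+\lambda\sum_i[0,f_i]$. Hence it contains a translate of
$$\Big\{(1-r\lambda)Ay+\tfrac\lambda2\sum_i t_if_i:\ |y|^2+|t|^2\le1\Big\}.$$
We may assume $D>0$. This set is then an ellipsoid of size $(1-r\lambda)^{d-r}\operatorname{size}(F)\,(4d)^{-r}D$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the first factor is at least $2^{-r}$. □

(15) **Lemma** If $E$ is large in $K$, then $\|x-c\|\le9N$ for all $x\in K$.

*Proof* Change coordinates so that $E$ is a unit ball. For $x\ne c$, apply (14) with $f_1=x-c$, taking $F$ to be the central section of $E$ orthogonal to $f_1$. This gives $1.01\ge\|x-c\|/(8N)$. □

(16) **Lemma** Let $E$ be large in $K$. Let $H$ be the intersection of $K$ with a closed halfspace of $V$ whose boundary passes through $c$. Then $\mu(H)\le0.96\,\mu(K)$.

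*Proof* Change coordinates so that $E=\mathbb B$. Then $\mu(K)\le1.01$. Let $a+A\mathbb B\subseteq H$, where $A$ is symmetric positive definite with least eigenvalue $\alpha$. The origin is not interior to $H$, so $|A^{-1}a|\ge1$. Consequently $a^{\mathsf T}A^{-1}a\ge\alpha$.

Put $Q=(I+A)/2$ and $\Delta=A-I$, so that $Q^2-\Delta^2/4=A$. Write $s_+=\max\{s,0\}$. The support function $h$ of $K$ satisfies
$$\begin{aligned}
h(y)&\ge\max\{|y|,\ a\cdot y+|Ay|\}\\
&=\tfrac12a\cdot y+\tfrac12\big(|y|+|Ay|\big)+\tfrac12\big|a\cdot y+|Ay|-|y|\big|\\
&\ge\tfrac12a\cdot y+|Qy|+\tfrac12\big(|a\cdot y|-|\Delta y|\big)_+ .
\end{aligned}$$
For $s,t\ge0$ we have $(s-t)_+^2\ge s^2/2-t^2$. So the sum of the last two terms has square at least
$$|Qy|^2+\tfrac18(a\cdot y)^2-\tfrac14|\Delta y|^2=y^{\mathsf T}\big(A+\tfrac18aa^{\mathsf T}\big)y.$$
Thus $K$ contains the ellipsoid $a/2+(A+aa^{\mathsf T}/8)^{1/2}\mathbb B$, and
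$$\mu(K)^2\ge\big(1+\tfrac18a^{\mathsf T}A^{-1}a\big)\det A\ge(1+\alpha/8)\det A.$$
The body $K$ also contains $a/2+Q\mathbb B$. Since $(1+\beta)^2/4\ge\beta$ for every eigenvalue $\beta$ of $A$,
$$\mu(K)^2\ge\frac{(1+\alpha)^2}{4\alpha}\det A.$$
Use the first bound if $\alpha\ge1/2$ and the second otherwise. In both cases $\det A\le\frac{16}{17}\mu(K)^2\le0.96\,\mu(K)$. □

### A.2 Settling a Layer

For a layer as in (5), put $d=\dim V$ and $\Lambda=V\cap\mathbb Z^N$. Note that $0\in P\subseteq[0,R]^N$. Three standard tools are used.

(17) **Facts** The following can be done in deterministic polynomial time on rational data.

a. Solving a linear program, and finding a basis of $\Lambda$ (Grötschel, Lovász, and Schrijver 1988).

b. Finding a large ellipsoid, with rational description, in a full-dimensional polytope given by inequalities. This is a convex program (Khachiyan and Todd 1993), solvable to the required accuracy by the ellipsoid method. We apply it in the coordinates of a basis of $\Lambda$.

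c. Finding, for a rational inner product, a *reduced* basis $b_1,\dots,b_d$ of $\Lambda$. Its Gram–Schmidt vectors $b_t^*$ satisfy $\|b_i\|\le2^{(t-1)/2}\|b_t^*\|$ whenever $i\le t$ (Lenstra, Lenstra, and Lovász 1982).

(18) **Def.** A layer is *settled* by the following procedure, with $P$ and $\Lambda$ always referring to the current $V$.

1. While some $z\in Z\setminus V^\perp$ has $\max_{x\in P}z\cdot x<1$, replace $V$ by $V\cap z^\perp$.
2. If $V=\{0\}$, stop. Otherwise find a large ellipsoid $E$ in $P$, with center $c$ and norm $\|\cdot\|$.
3. Find a reduced basis of $\Lambda$ in this norm. Let $t$ be the largest index with $\|b_t^*\|\le18N$, or 0 if there is none. If $t=d$, stop. Otherwise replace $V$ by the span of $b_1,\dots,b_t$ and return to step 1.

(19) **Lemma** Settling is well defined, terminates, and removes no integer point from $P$. Afterward, $P$ is full-dimensional in $V$.

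*Proof* After step 1, each $z\in Z\setminus V^\perp$ has a point $x_z\in P$ with $z\cdot x_z\ge1$. The average of these points and the origin strictly satisfies every defining inequality that is not constant on $V$. So $P$ is full-dimensional, as step 2 requires. Every replacement lowers $\dim V$, so the procedure terminates.

Let $x\in P$ be an integer point. In step 1, $0\le z\cdot x<1$ forces $z\cdot x=0$. In step 3, applying (15) to $x$ and to 0 gives $\|x\|\le18N$. If $b_s$ is the last basis vector with nonzero coefficient in $x$, then $\|b_s^*\|\le\|x\|$. Hence $s\le t$, and $x$ is retained. □

(20) **Lemma** Put $\Gamma_1=18N2^{N/2}$ and $\Gamma_2=162N^{5/2}M$. In a settled layer with $d\ge1$:

a. the reduced basis satisfies $\|b_i\|\le\Gamma_1$ for all $i$;

b. every $f\in V$ with $|f|=1$ satisfies $\|f\|\le\Gamma_2$.

*Proof* Part (a) follows from (17c) with $t=d$.

For (b), let $z\in Z\setminus V^\perp$ and take $x_z$ as above. Since $\|x_z\|\le18N$, both points $c\pm x_z/(18N)$ lie in $E\subseteq P$. Hence $z\cdot c\ge1/(18N)$. When $z=e_i$, we also get $R-c_i\ge1/(18N)$.

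So every defining inequality that is not constant on $V$ has slack at least $1/(18N)$ at $c$. Its normal has length at most $M\sqrt N$. Therefore $c+f/(18N^{3/2}M)\in P$, and (15) gives the claim. □

### A.3 The Number of Updates to a Layer

An *update* to a settled layer takes an integer vector $z\notin V^\perp$ with $z\cdot c\le0$ and $\max_i|z_i|\le M$, adds it to $Z$, and settles again.

(21) **Lemma** A layer undergoes at most $25N\ln(8NR\Gamma^2)$ updates, where $\Gamma=\min\{\Gamma_1,\Gamma_2\}$.

*Proof* For a settled layer define
$$\Phi_1=\mu(P)/\det\Lambda,\qquad \Phi_2=\mu(P),$$
with $\mu(P)=\det\Lambda=1$ when $V=\{0\}$.

*Initial values.* The first settling leaves $V=\mathbb R^N$, by (19), since every $e_i$ lies in $P$. So $P=[0,R]^N$, and Hadamard's inequality gives $\Phi_1=\Phi_2\le R^N$.

*Lower bounds.* Suppose $d\ge1$. The determinant of $\Lambda$ in the norm $\|\cdot\|$ is $\det\Lambda/\operatorname{size}(E)$. By (20a) and Hadamard's inequality, it is at most $\Gamma_1^d$. By (20b), each semiaxis of $E$ is at least $1/\Gamma_2$. Hence $\Phi_i\ge\Gamma_i^{-N}$ for $i=1,2$. This also holds when $d=0$.

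*One update.* Use primes for the state after the update, and put $r=d-d'$. Let
$$H=\{x\in P:\ z\cdot(x-c)\ge0\}.$$
Since $z\cdot c\le0$, we have $P'\subseteq H$. By (19), $H$ therefore contains an ellipsoid $F$ of size $\mu(P')$ with affine hull $V'$. By (16), $\mu(H)\le0.96\,\mu(P)$. Moreover, if $\|f\|\le1$, then one half of the segment $[c-f,c+f]$ lies in $H$, so $H$ contains a translate of $[0,f]$.

Choose $r$ vectors of the old reduced basis that span $V$ modulo $V'$. Let $D$ be their projected volume, as in (14). Together with $\Lambda'$ they generate a full-rank sublattice of $\Lambda$, so $D\det\Lambda'\ge\det\Lambda$. Apply (14) to $H$, $F$, and these vectors divided by $\Gamma_1$:
$$0.96\,\mu(P)\ge\mu(P')\,\frac{\det\Lambda}{\det\Lambda'}\,(8N\Gamma_1)^{-r}.$$
Apply it again with an orthonormal basis of $V\cap(V')^\perp$ divided by $\Gamma_2$:
$$0.96\,\mu(P)\ge\mu(P')\,(8N\Gamma_2)^{-r}.$$
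Thus $\Phi_i'\le0.96\,(8N\Gamma_i)^r\,\Phi_i$ for $i=1,2$.

*All updates.* The values of $r$ sum to at most $N$. After $T$ updates, therefore,
$$\Gamma_i^{-N}\le0.96^{\,T}(8N\Gamma_i)^NR^N\qquad(i=1,2).$$
Since $\ln(1/0.96)>1/25$, the lemma follows. □

### A.4 Error-Driven Subspace Demotion

(22) **Def.** A settled layer with $V=\{0\}$ contributes no rows to the hypothesis. Any other settled layer contributes, in order,
$$c,\quad c+\frac{b_1}{18N2^N},\quad\dots,\quad c+\frac{b_d}{18N2^N},$$
each multiplied by a positive integer to clear denominators.

By (20a) these points lie in $E\subseteq P$, so they are nonnegative. They also span $V$.

(23) **Lemma** Throughout the second phase, $u_j\in P_j$ for all $j$, the hypothesis $G$ is a weighted hierarchy, and each error causes an update in the sense of section A.3. In both phases, if one grammatical description of an input is $G$-optimal, then every $G$-optimal description of that input is grammatical.

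*Proof* Initially $u_j\in[0,R]^N=P_j$. Suppose the inclusions hold and an error $z$ occurs. Since $\operatorname{sgn}_G(z)<0$, there is a first layer $j$ with $z\notin V_j^\perp$. All rows from earlier layers vanish on $z$, and the next row is a positive multiple of $c_j$. So $c_j\cdot z\le0$, and the step is an update.

For $i<j$ we have $u_i\in V_i$, hence $u_i\cdot z=0$. Since $\operatorname{sgn}_U(z)\ge0$, it follows that $u_j\cdot z\ge0$. Thus $u_j$ survives the addition of $z$, and by (19) it survives settling.

The rows of $G$ therefore span a space containing every $u_j$. This has two consequences. Every constraint has positive weight in some row of $G$, and $\operatorname{sgn}_G(z)=0$ implies $\operatorname{sgn}_U(z)=0$. The latter also holds in the first phase, where $G$ is a total ranking. Two $G$-optimal candidates for an input tie under $G$, and hence under $U$. If one is grammatical, so is the other. □

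*Proof of (8) and (9)* The first phase has at most $N(N-1)/2+1$ errors. By (21) and (23), the second has at most $25N^2\ln(8NR\Gamma^2)$. Since $\ln\Gamma=O(\log N+\min\{N,\log M\})$, this gives the bound in (9), and with $R=1$ it gives (8a).

For (8b), consider an error $z$ in the first phase. Since $z\ne0$ and $\operatorname{sgn}_U(z)\ge0$, some entry of $z$ is positive. So there is an uncanceled loser mark, and CD is applicable. In the learner's refinement, the first constraint with $z_i\ne0$ has $z_i<0$. It assesses an uncanceled winner mark, and no constraint with an uncanceled loser mark lies in a higher stratum. It is therefore demoted. Every error thus causes a demotion, and (3) applies.

For (8c), the number of errors is finite, so there is a final hypothesis $G$. Every grammatical description is presented after the last error and so is $G$-optimal. Every input has a grammatical description, so by (23) every $G$-optimal description is grammatical.

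For (8d), each set $Z$ has polynomial size by (21), and each settling has $O(N)$ replacements. It remains to bound the description of $V$. A vector $b_i$ retained in step 3 has $\|b_i\|\le\Gamma_1$ by (17c). Both $c$ and $c+b_i/\Gamma_1$ lie in $[0,R]^N$, so the entries of $b_i$ are at most $R\Gamma_1$ in absolute value. Thus $V$ is always the span of at most $N$ integer vectors with such entries, intersected with at most $N$ hyperplanes $z^\perp$, $z\in Z$. Each use of (17) starts afresh from this description, whose length is polynomial in $N$, $\log R$, and $\log M$. □

### A.5 Lower Bounds

Use one input for each $z\in\mathbb Z^N$. Its two candidates have as profiles the positive and negative parts $z^+$ and $z^-$ of $z$. To *present* $z$ is to offer the candidate with profile $z^-$ as grammatical. This is legitimate if $\operatorname{sgn}_U(z)\ge0$, and it causes an error if $\operatorname{sgn}_G(z)<0$. Identify constraints with their indices, and write $\mathbf 1_S$ for the indicator vector of $S$.

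*Proof of (6)* Consider the $2^{N-1}$ targets whose top stratum $S$ contains 1, with any remaining constraints in a second stratum. Let $T$ be the learner's top stratum.

If $1\notin T$, present $z=Ne_1-\mathbf 1_T$. Then $\mathbf 1_T\cdot z<0$, while $\mathbf 1_S\cdot z>0$ for every $S$.

If $1\in T$, present the vector with $z_1=2|T|-3$, with $z_i=-2$ on $T\setminus\{1\}$, and with $z_i=2$ elsewhere. Then $\mathbf 1_S\cdot z=2|S\,\triangle\,T|-1$. This is negative for $S=T$ and positive otherwise.

Each round causes an error and excludes at most one target. Some target survives $2^{N-1}-1$ rounds. □

*Proof of (10a)* Build the ranking from the top, with $Y$ the set of constraints not yet placed. Repeat the following $|Y|-1$ times. Take the first row $g$ of the current hypothesis that is nonzero on $Y$, choose $i\in Y$ maximizing $g_i$, and present $z=\mathbf 1_{Y\setminus\{i\}}-Ne_i$. Earlier rows vanish on $z$ and $g\cdot z<0$, so an error occurs.

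Some member of $Y$ was never chosen as $i$ in these rounds. Placing it next makes all of them legitimate. Continuing gives $(N-1)+\dots+1$ errors. □

*Proof of (10b)* Put $n=\lfloor N/2\rfloor$ and $\ell=\lfloor\log_2(R+1)\rfloor$. The target has rows
$$u_j=Re_j+\sum_{i=1}^nw_{ji}e_{n+i}\qquad(1\le j\le n,\ \ 0\le w_{ji}<2^\ell),$$
followed by a row of ones. Fix the weights one row at a time. For an integer $1\le\tau\le R$, the vector
$$z=2Re_{n+i}-(2\tau-1)e_j-2\sum_{h<j}w_{hi}e_h$$
is orthogonal to $u_1,\dots,u_{j-1}$, and $u_j\cdot z=R(2w_{ji}-2\tau+1)$. Its input has a single grammatical output, determined by whether $w_{ji}\ge\tau$. Conduct a binary search for each $w_{ji}$, always choosing the half that contradicts the learner's guess. This forces $n^2\ell$ wrong guesses. □

*Proof of (12)* Suppose such a learner exists. Put $N=2n$ and $J=\lfloor n/(k+1)\rfloor$. Construct a random target and data sequence in $J$ stages.

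At each stage at least $n+1$ constraints are unplaced. Call the first $n+1$ of them $A_0,\dots,A_n$. Draw fresh $a$ and $S$ as in (11), and make $\{A_0\}\cup\{A_i:i\in S\}$ the next stratum. Write
$$\sigma=\sum_{i\in S}a_i=h2^B+t,\qquad 0\le h<k,\quad 0\le t<2^B.$$
For $l=B-1,\dots,0$, let $t_l$ be $t$ with bits $l,\dots,0$ set to zero, and put $\tau_l=h2^B+t_l+2^l$. Give the learner an input with two candidates. The first has $2a_i$ marks from each $A_i$ with $i\ge1$, and the second has $2\tau_l-1$ marks from $A_0$. There are no other marks.

Earlier strata are indifferent, and the new stratum compares $2\sigma$ with $2\tau_l-1$. So exactly one candidate is grammatical. It is the second precisely when bit $l$ of $t$ is 1. After stage $J$, put the remaining constraints in a last stratum.

Since $JB=\Theta(N^{3-2\varepsilon})$, the expected number of wrong guesses in a uniformly chosen stage is $o(B)$. By Markov's inequality, that number is at most $B/4$ with probability $1-o(1)$.

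Now let a challenge $(a,t)$ be given. Choose a stage uniformly, and simulate the earlier stages with fresh randomness. For each $h\in\{0,\dots,k-1\}$, run a copy of the learner through the chosen stage. Its inputs and outputs can be computed from $a$, $t$, and $h$, without knowing $S$. Discard any run that exceeds the learner's time bound. Accept if some remaining run has at most $B/4$ wrong guesses in this stage.

If $t$ is the subset sum modulo $2^B$, the run with the correct $h$ has the distribution constructed above. The test then accepts with probability $1-o(1)$.

If $t$ is uniform, the guess at bit $l$ depends on $t$ only through its higher bits. So each guess is wrong with conditional probability $1/2$. By Hoeffding's inequality and a union bound, the test accepts with probability at most $ke^{-B/8}=o(1)$. This contradicts (11). □
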